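\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\coh}{\mathrm{coh}}

\begin{document}

\title[The Price of Coherence for Choquet Bounds]{The Price of Coherence for Choquet Bounds\\ in Finite Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how closely a single Choquet integral can bound the largest and smallest expectations of all nonnegative losses, when $d\ge2$ risk factors have unknown dependence and ambiguous marginals given by submodular capacities. Suppose first that each marginal is an Expected Shortfall on equally likely scenarios, $r$ of which make up the tail. The best coherent upper bound then loses a factor between $r^{1-1/d}/e$ and $1.13\,r^{1-1/d}$. For two risk factors, the best coherent lower bound loses a factor of exactly $2^{r-1}$. One explicit capacity and its conjugate achieve both results. For arbitrary submodular marginals with $m$ states in total, we construct a coherent upper bound within a factor $32\,m^{1-1/d}$. If coherence is not required, the worst-case factor for upper bounds is exactly $\inf_{b>1}(b+d-1)\log b/(b-1)$, which equals $2$ for $d=2$.
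\end{abstract}

\maketitle

{\small\noindent\textit{Key Words and Phrases:} Choquet Integral, Coherent Risk Measures, Dependence Uncertainty, Optimal Transport, Submodular Functions.}

\section{Introduction}

Counterparty credit losses depend on market and credit factors whose separate distributions are much better understood than their joint distribution. It is therefore common to report the extreme values of a risk measure over all dependence structures. For expectations this is an Optimal Transport (OT) problem \citep{GY}. For the Expected Shortfall (ES) it leads to the Maximum Expected Shortfall (MES) of \citet{GHS}, which is a partial transport problem \citep{EMNP}.

\citet{GSZ} allow the marginals and the coupling to be capacities. They show that there is a largest coupling $\pi^*$ and a smallest coupling $\pi_*$, both explicit. Unlike an optimal transport plan, these do not depend on the loss, so one Choquet integral bounds the risk of every portfolio. Their bounds are sharp among capacities, but conservative if the true joint law is a probability measure. In their credit example, the upper bound is $130\%$ to $160\%$ of the MES. They also consider the upper and lower envelopes $\pi'$ and $\tilde\pi$ of the additive couplings, and show that these need be neither submodular nor supermodular. The tightest Choquet bounds thus fail to be coherent.

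Related work addresses existence and equality. \citet{CW} study the upper envelope of all copulas, observe that it is not submodular, and characterize the losses whose Choquet integral equals the OT value. \citet{BGILMS} prove that submodular capacities always have a submodular coupling, which need not dominate the additive couplings. In a different literature, every monotone subadditive function on $M$ points is approximated by a submodular one within $\sqrt M$, up to logarithmic factors \citep{GHIM,BDFKNR,BCIW}. For $d$ uniform marginals on $n$ points this gives about $n^{d/2}$, which is no better than the factor $n$ obtained by reporting the largest possible loss.

We ask how far the bounds $\pi^*$ and $\pi_*$ can be improved by any other choice of capacity, with or without coherence. A bound is judged by its worst ratio, over nonnegative losses, to the extreme expectation over additive couplings. Consider two risk factors with ES marginals on equally likely scenarios, $r\ge3$ of them in the tail. The factors are as follows.

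\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
 & Upper bound & Lower bound\\ \hline
$\pi^*$ and $\pi_*$ & at least $r/2$ & $\infty$\\ \hline
Best coherent capacity & between $\sqrt{r/2}$ and $1.13\sqrt r$ & exactly $2^{r-1}$\\ \hline
Best capacity & at most $2$, with limit $2$ as $r\to\infty$ & exactly $r$\\ \hline
\end{tabular}
\end{center}

The main construction starts from the probability that a random set of density $p$ is independent in a hypergraph with edges of size at most $d$. We show that its power series in $1-p^d$ has nonnegative coefficients, and we obtain a submodular capacity from these coefficients. For upper bounds we also treat any number of risk factors and arbitrary submodular marginals. With $d$ fixed and $n$ states per factor, the worst-case price of coherence has order $n^{1-1/d}$. Without coherence, the sharp factor is the constant that \citet{VW} found for merging p-values by their harmonic mean.

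Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:construction} builds the capacity and settles coherent lower bounds for two ES marginals. Section~\ref{sec:upper} treats coherent upper bounds, and Section~\ref{sec:free} removes the coherence requirement. Examples and open questions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Capacities}
All underlying spaces are finite. A capacity is a monotone set function $\gamma$ with $\gamma(\emptyset)=0$. It is normalized if the whole space has value $1$, and its conjugate is then $\bar\gamma(N):=1-\gamma(N^c)$. For $L\ge0$, the Choquet integral is $\gamma(L):=\int_0^\infty\gamma(L\ge t)\,dt$. We call $\gamma$ submodular if $\gamma(A\cup B)+\gamma(A\cap B)\le\gamma(A)+\gamma(B)$ for all $A,B$, and supermodular if the reverse inequality holds. Measures are nonnegative, and inequalities between set functions are meant setwise.

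We use the following standard facts (see \citealp{Schmeidler,Fujishige}).

\begin{itemize}
\item[(F1)] The Choquet integral of a submodular capacity is subadditive. If $\eta$ is normalized and supermodular, then $\eta(L)$ is the minimum of $P(L)$ over probabilities $P\ge\eta$.
\item[(F2)] It suffices to check submodularity for $A=N\cup\{x\}$ and $B=N\cup\{y\}$. Submodular capacities are preserved by nonnegative mixtures, by truncation $\gamma\mapsto\min(\gamma,h)$, and by composition with set maps that preserve unions and the empty set.
\item[(F3)] If $\mu$ is normalized and submodular, then every measure below $\mu$ lies below a probability that is itself below $\mu$.
\item[(F4)] For such a $\mu$, there is a probability $a\le\mu$ that agrees with $\mu$ on every set $\{x:a_x\le t\}$. This is Fujishige's minimum-norm base.
\end{itemize}

\subsection{Product Spaces}
Let $d\ge2$ and $\cZ:=\cX_1\times\dots\times\cX_d$. The $i$-th marginal of a set function $\gamma$ on $\cZ$ is $\gamma_i(A):=\gamma(\{x:x_i\in A\})$. Let $S$ be the disjoint union of the $\cX_i$, and call its elements \emph{states}. We identify a point of $\cZ$ with the set of its $d$ states.

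A \emph{slab} is the set of all points containing a given state. For $d=2$, slabs are rows and columns. We write $\tau(N)$ for the least number of slabs that cover $N\subseteq\cZ$. A \emph{matching} is a set of points no two of which share a state.

\section{The Accuracy of Choquet Bounds}\label{sec:problem}

\subsection{Problem Formulation}
Throughout, $\mu_i$ is a normalized submodular capacity on $\cX_i$. Let $\cW$ be the set of probabilities $w$ on $\cZ$ with $w_i\le\mu_i$ for all $i$, and put
\[
U(L):=\max_{w\in\cW}w(L)\quad\text{and}\quad V(L):=\min_{w\in\cW}w(L).
\]
The envelopes of $\cW$ are $\pi'(N):=U(\one_N)$ and $\tilde\pi(N):=V(\one_N)=1-\pi'(N^c)$. For $d=2$, \citet{GSZ} identify $\cW$ as the core of the smallest coupling $\pi_*$ of $\bar\mu_1$ and $\bar\mu_2$.

\begin{definition}
A normalized capacity $\gamma$ on $\cZ$ is an \emph{upper bound with factor $K$} if
\[
U(L)\le\gamma(L)\le K\,U(L)\quad\text{for all }L\ge0.
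\]
It is a \emph{lower bound with factor $K$} if $V(L)/K\le\gamma(L)\le V(L)$ for all $L\ge0$. An upper bound is \emph{coherent} if it is submodular. A lower bound is \emph{coherent} if it is supermodular, that is, if its conjugate defines a coherent risk measure. The infima of the factors of upper and lower bounds are denoted by $K^+$ and $K^-$. For coherent bounds we write $K^+_\coh$ and $K^-_\coh$.
\end{definition}

We do not prescribe the marginals of $\gamma$, so our impossibility results apply to couplings and to all other capacities. Every upper bound dominates $\pi'$, and $\pi'(L)\ge U(L)$. Hence $K^+$ is the factor of $\pi'$. In the same way, $K^-$ is the factor of $\tilde\pi$.

\begin{definition}
For integers $1\le r\le n$, the \emph{ES marginals with $r$ tail scenarios} are given by $\cX_i=\{1,\dots,n\}$ and $\mu_i(A)=\min(|A|/r,1)$.
\end{definition}

Here $\mu_i$ integrates to the ES at level $\alpha=1-r/n$ under the uniform law. The case $r=n$ is that of additive uniform marginals. The set $\cW$ consists of the probabilities giving mass at most $1/r$ to each slab, and $U$ is the partial transport form of $\mathrm{MES}_\alpha$. The uniform law on a matching of size $r$ belongs to $\cW$, and every smaller matching extends to one of size $r$. Therefore
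\begin{equation}\label{eq:match}
\pi'(N)\le\frac{\tau(N)}r,\qquad\text{and}\qquad \pi'(N)\ge\frac kr\ \text{ if $N$ contains a matching of size $k\le r$.}
\end{equation}

\begin{remark}
For $d=2$, $\pi^*(N)$ is the smaller of the marginal capacities of the two projections of $N$, and $\pi_*$ above is its conjugate. Take ES marginals with $r\ge3$, and let $N$ be the union of a row and a column. Then $\pi^*(N)=1$ and $\pi'(N)=2/r$. Thus $\pi^*$ has factor at least $r/2$. Since $\pi_*(N^c)=0<\tilde\pi(N^c)$, the bound $\pi_*$ has no finite factor.
\end{remark}

\subsection{Reduction to the Marginals}

\begin{lemma}\label{lem:dual}\hfil
\begin{enumerate}
\item Every measure $w$ on $\cZ$ with $w_i\le\mu_i$ for all $i$ lies below an element of $\cW$.
\item For $L\ge0$, there are $\varphi_i\ge0$ on $\cX_i$ with $L(x)\le\sum_i\varphi_i(x_i)$ and $\sum_i\mu_i(\varphi_i)\le U(L)$.
\item If a submodular capacity $\gamma$ satisfies $\gamma\ge\pi'$ and $\gamma_i\le K\mu_i$ for all $i$, then $\min(\gamma,1)$ is a coherent upper bound with factor $K$.
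\end{enumerate}
\end{lemma}

\begin{proof}
(1) By (F3), choose probabilities $u_i$ with $w_i\le u_i\le\mu_i$. If $w$ has mass $c<1$, add to it the measure $(1-c)^{1-d}\bigotimes_i(u_i-w_i)$.

(2) By (1), $U(L)$ is the maximum of $w(L)$ over all measures with $w_i\le\mu_i$. Linear programming duality gives $y_{i,A}\ge0$ with $L(x)\le\sum_{i,A}y_{i,A}\one_A(x_i)$ and $\sum_{i,A}y_{i,A}\mu_i(A)=U(L)$. Take $\varphi_i=\sum_Ay_{i,A}\one_A$ and use (F1).

(3) By (F1) and (2), $\gamma(L)\le\sum_i\gamma_i(\varphi_i)\le KU(L)$. Truncation at $1$ preserves this inequality, submodularity, and the domination of $\pi'$.
\end{proof}

\section{An Extremal Capacity and Coherent Lower Bounds}\label{sec:construction}

\subsection{A Positivity Lemma}
Let $H$ be a family of subsets of a finite set, each of size at most $d$. The empty set is allowed as a member. Let $R$ contain each element independently with probability $p$, and define
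\[
Q_H(p):=\p(R\text{ contains no member of }H),\qquad F_H(z):=Q_H\big((1-z)^{1/d}\big).
\]
Since $Q_H$ is a polynomial, $F_H$ is a power series that converges for $|z|<1$. We call a power series \emph{positive} if all its coefficients are nonnegative. The series $(1-z)^{-s}$ is positive for every $s\ge0$.

\begin{lemma}\label{lem:positive}
The series $F_H$ is positive.
\end{lemma}

\begin{proof}
We use induction on the size of the ground set. If it is empty, then $F_H$ is $0$ or $1$. In general $F_H(0)=Q_H(1)\ge0$, so it suffices to show that $F_H'$ is positive. Differentiating with respect to the probability of each element (the Margulis--Russo formula) gives
\[
-Q_H'(p)=\sum_v\p\big(R\setminus\{v\}\text{ contains no member of }H,\text{ but }R\cup\{v\}\text{ does}\big).
\]
Fix $v$, and list the members containing it as $e_1,\dots,e_k$. Split the event according to the first $j$ with $e_j\setminus\{v\}\subseteq R$. The $j$-th part has probability $p^{|e_j|-1}Q_{H_{v,j}}(p)$, where
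\[
H_{v,j}:=\{e\setminus e_j:e\in H,\ v\notin e\}\cup\{e_l\setminus e_j:l<j\}
\]
is a family on a smaller ground set. For $p=(1-z)^{1/d}$ we have $dp/dz=-p^{1-d}/d$, and so
\[
F_H'(z)=\frac1d\sum_{v,j}(1-z)^{-(d-|e_j|)/d}\,F_{H_{v,j}}(z).
\]
Each term is a product of positive series.
\end{proof}

\subsection{The Capacity}
A set $N\subseteq\cZ$ is a family of $d$-element subsets of $S$, so $F_N$ is defined. Writing $[z^k]$ for the coefficient of $z^k$, set
\begin{equation}\label{eq:gamma}
\Gamma_r(N):=\frac1r\,[z^{r-1}]\,\frac{1-F_N(z)}{(1-z)^2},\qquad
\kappa_{d,r}:=\prod_{j=1}^{r-1}\Big(1+\frac{1-1/d}{j}\Big).
\end{equation}

\begin{proposition}\label{prop:gamma}
Let $\cZ=\{1,\dots,n\}^d$ and $1\le r\le n$. Then $\Gamma_r$ is a normalized submodular capacity, and its value on each slab is at most $\kappa_{d,r}/r$. Moreover, for every $N\subseteq\cZ$,
\begin{equation}\label{eq:sandwich}
d^{-\tau(N)}\Big(1-\frac{\tau(N)}r\Big)_+\le1-\Gamma_r(N)\le\Big(1-\frac{\tau(N)}r\Big)_+ .
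\end{equation}
\end{proposition}

\begin{proof}
Clearly $\Gamma_r(\emptyset)=0$. For $T\subseteq S$, let $N/T:=\{x\setminus T:x\in N\}$. For sets $e,f\subseteq S$ of size at most $d$, inclusion--exclusion gives
\begin{align*}
Q_N-Q_{N\cup\{e\}}&=p^{|e|}\,Q_{N/e},\\
Q_N-Q_{N\cup\{e\}}-Q_{N\cup\{f\}}+Q_{N\cup\{e,f\}}&=p^{|e\cup f|}\,Q_{N/(e\cup f)}.
\end{align*}
Divide by $p^{2d}=(1-z)^2$. As $|e\cup f|\le2d$, both right-hand sides become positive series, by Lemma~\ref{lem:positive}. The first identity shows that $\Gamma_r$ is monotone, and the second that it is submodular.

Let $N$ be the slab of a state $v$, and use the first identity with $e=\{v\}$. Since $Q_{N\cup\{e\}}=1-p$, we obtain
\[
r\,\Gamma_r(N)\le[z^{r-1}](1-z)^{1/d-2}=\kappa_{d,r}.
\]

For general $N$, write $F_N=\sum_kf_kz^k$. The $f_k$ are nonnegative, and letting $z\uparrow1$ shows that their sum is $Q_N(0)=1$. By \eqref{eq:gamma},
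\[
1-\Gamma_r(N)=\sum_{k\ge0}f_k\Big(1-\frac kr\Big)_+.
\]
Now $Q_N(p)=\sum_C(1-p)^{|C|}p^{|S|-|C|}$, where $C$ runs over the sets of states whose slabs cover $N$. Also $1-p=z/d+O(z^2)$. Hence $f_k=0$ for $k<\tau(N)$, and $f_{\tau(N)}\ge d^{-\tau(N)}$. This proves \eqref{eq:sandwich}. Finally, $\tau(\cZ)=n\ge r$ gives $\Gamma_r(\cZ)=1$.
\end{proof}

\subsection{The Best Coherent Lower Bound}

\begin{theorem}\label{thm:lower}
For $d=2$ and ES marginals with $r$ tail scenarios,
\[
K^-_\coh=2^{r-1}.
\]
This factor is attained by the conjugate of $\Gamma_r$.
\end{theorem}

\begin{proof}
Let $\eta$ be a coherent lower bound with factor $K$. The function $G(N):=\eta(N^c)$ is decreasing and supermodular, and it satisfies $(1-\pi')/K\le G\le1-\pi'$.

For $\sigma\in\{1,2,*\}^{r-1}$, let $N_\sigma$ be the union over $j<r$ of the following sets: row $j$ if $\sigma_j=1$, column $j$ if $\sigma_j=2$, and the point $(j,j)$ if $\sigma_j=*$. Suppose that $\sigma_j=*$, and obtain $\sigma'$ and $\sigma''$ by changing this entry to $1$ and to $2$. The union $N_{\sigma'}\cup N_{\sigma''}$ contains $(j,r)$, $(r,j)$, and all $(l,l)$ with $l<r$ and $l\ne j$. These points form a matching of size $r$, so $G$ vanishes on the union by \eqref{eq:match}. The intersection contains $N_\sigma$. Therefore
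\[
G(N_\sigma)\ge G(N_{\sigma'})+G(N_{\sigma''}).
\]
Apply this to each entry in turn. The set $N_{*\cdots*}$ is a matching of size $r-1$, and $\tau(N_\sigma)\le r-1$ for every $\sigma$. Thus \eqref{eq:match} yields
\[
\frac1r\ge G(N_{*\cdots*})\ge\sum_{\sigma\in\{1,2\}^{r-1}}G(N_\sigma)\ge\frac{2^{r-1}}{Kr},
\]
and so $K\ge2^{r-1}$.

Conversely, let $\eta=\bar\Gamma_r$ and $K=2^{r-1}$. Then $\eta$ is supermodular. By \eqref{eq:match} and \eqref{eq:sandwich} we have $\Gamma_r\ge\pi'$, so $\eta\le\tilde\pi$ and $\eta(L)\le V(L)$.

Fix $L\ge0$, and use (F1) to choose a probability $P\ge\eta$ with $P(L)=\eta(L)$. For $A\subseteq\cX_1$ and $B\subseteq\cX_2$, we claim that
\begin{equation}\label{eq:cut}
\frac{|A|+|B|}r+K\,P(A^c\times B^c)\ge1.
\end{equation}
This is clear if $|A|+|B|\ge r$. Otherwise the complement of $A^c\times B^c$ has $\tau\le|A|+|B|\le r-1$, and the claim follows from the first inequality in \eqref{eq:sandwich}.

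Form a network with arcs of capacity $1/r$ from a source to each state of $\cX_1$, and from each state of $\cX_2$ to a sink. Give the arc from $x\in\cX_1$ to $y\in\cX_2$ the capacity $KP(\{(x,y)\})$. By \eqref{eq:cut}, every cut has capacity at least $1$. A flow of value $1$ therefore exists, and it defines an element $w\in\cW$ with $w\le KP$. Hence $V(L)\le w(L)\le K\eta(L)$.
\end{proof}

\section{Coherent Upper Bounds}\label{sec:upper}

\subsection{Expected Shortfall Marginals}
Let $\gamma$ be a normalized submodular capacity on $\cZ$, and let $G:=1-\gamma$. We say that a random set $A\subseteq\cZ$ has \emph{rate} $\theta\in(0,1]$ if
\[
\E\,G(N\cup A)\le(1-\theta)\,G(N)\quad\text{for every }N\subseteq\cZ.
\]
Taking $N=\emptyset$ shows that $\E\,\gamma(A)\ge\theta$ in this case.

\begin{lemma}\label{lem:root}
Let $A'$ be an independent copy of $A$. If $A\cap A'$ has rate $\theta^2$, then $A$ has rate $\theta$.
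\end{lemma}

\begin{proof}
Fix $N$, and let $A_1,A_2,\dots$ be independent copies of $A$. Put $N_j:=N\cup A_1\cup\dots\cup A_j$ and $g_j:=\E\,G(N_j)$. Apply the supermodularity of $G$ to $N_j\cup A_{j+1}$ and $N_j\cup A_{j+2}$, whose intersection is $N_j\cup(A_{j+1}\cap A_{j+2})$. Taking expectations gives
\[
2g_{j+1}\le g_{j+2}+(1-\theta^2)g_j.
\]
In terms of $\delta_j:=g_{j+1}-(1-\theta)g_j$, this reads $\delta_{j+1}\ge(1+\theta)\delta_j$. The sequence $(\delta_j)$ is bounded, so $\delta_0\le0$.
\end{proof}

\begin{theorem}\label{thm:ES}
For every $d\ge2$ and ES marginals with $r$ tail scenarios,
\[
\frac1e\,r^{1-1/d}\le K^+_\coh\le\kappa_{d,r}\le1.13\,r^{1-1/d}.
\]
For $d=2$, we also have $K^+_\coh\ge\sqrt{r/2}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:gamma} and \eqref{eq:match}, $\Gamma_r\ge\pi'$. By subadditivity, each marginal of $\Gamma_r$ gives a set $A$ at most $\min(\kappa_{d,r}|A|/r,1)\le\kappa_{d,r}\mu_i(A)$. Lemma~\ref{lem:dual} shows that $\Gamma_r$ is an upper bound with factor $\kappa_{d,r}$. Euler's gamma function is log-convex and exceeds $0.885$ on $(0,\infty)$. With $s=1-1/d$, this gives
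\[
\kappa_{d,r}=\frac{\Gamma(r+s)}{\Gamma(r)\,\Gamma(1+s)}\le\frac{r^s}{\Gamma(1+s)}\le1.13\,r^s.
\]

Now let $\gamma$ be any coherent upper bound with factor $K$. Its value on each slab is at most $u:=K/r$. If $M$ is a matching of size $r$, then $\gamma(M)=1$, and submodularity gives
\[
G(N)=\gamma(N\cup M)-\gamma(N)\le\sum_{x\in M}\big(G(N)-G(N\cup\{x\})\big).
\]
Averaging over all such $M$ shows that a uniformly random point has rate $1/r$.

Let $D\ge d$ be a power of two, and let $q\ge0$. Let $A$ equal $\cZ$ with probability $q/(1+q)$, and a uniformly random slab otherwise. Draw $D$ independent copies of $A$. With probability
\[
\beta:=\frac{D!}{(D-d)!}\,\frac{q^{D-d}}{d^d(1+q)^D},
\]
they consist of one slab in each of the $d$ directions and $D-d$ copies of $\cZ$. Here $0^0=1$. Given this event, their intersection is a uniformly random point.

Choose $q=u(D-d)/d$, so that $\beta>0$. Since $G$ is decreasing, the intersection of the $D$ copies has rate $\beta/r$. Repeated use of Lemma~\ref{lem:root} shows that $A$ has rate $(\beta/r)^{1/D}$. Consequently,
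\[
\frac{q+u}{1+q}\ge\E\,\gamma(A)\ge\Big(\frac\beta r\Big)^{1/D}.
\]
Put $b_j:=j!/j^j$. After substituting $q$, the last inequality becomes $u^d\ge b_D/(r\,b_{D-d})$. As $b_{j+1}/b_j=(j/(j+1))^j\ge1/e$, we conclude that $u\ge r^{-1/d}/e$. For $d=D=2$ we get $u^2\ge1/(2r)$.
\end{proof}

\subsection{Arbitrary Submodular Marginals}
The same exponent is achievable for every submodular choice of marginals. The construction uses the first marginal directly and samples the states of the others, at a rate that depends on the scale.

\begin{theorem}\label{thm:general}
For any normalized submodular marginals with $m=\sum_i|\cX_i|$ states in total,
\[
K^+_\coh\le32\,m^{1-1/d}.
\]
\end{theorem}

\begin{proof}
Let $K:=m^{1-1/d}$. Apply (F4) to each $\mu_i$ to obtain weights $a_v$ for $v\in S$, and put
\[
T_v:=\sum_{u\in S:\,a_u\le a_v}a_u\le m\,a_v.
\]
For $h>0$, call $v$ \emph{active} at level $h$ if $T_v\ge h$. The inactive states form a lower level set of $a$ with total weight less than $h$.

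\smallskip
\emph{Step 1: the sampling rate.} Define
\[
\Lambda(h):=1+\frac Km\sum_{u:\,2T_u\ge h}\sqrt{\frac h{2T_u}},\qquad q(h):=\Lambda(h)^{-1/(d-1)}.
\]
We claim that
\begin{equation}\label{eq:rates}
1\le\Lambda\le2K,\qquad\int_0^\infty(\Lambda(h)-1)\frac{dh}h\le2K,\qquad\int_0^{T_v}q(h)\,dh\le6Ka_v.
\end{equation}
The first two estimates follow term by term. For the third, assume $a_v>0$ and let $n_v:=T_v/a_v\le m$. The states $u$ with $T_v/2\le T_u\le T_v$ have total weight at least $T_v/2$, and each has weight at most $a_v$. There are thus at least $n_v/2$ of them. For $h\le T_v$, it follows that
\[
\Lambda(h)\ge\frac K\xi,\qquad\text{where }\ \xi:=\frac{3m}{n_v}\sqrt{\frac{T_v}h}\ge1.
\]
Hence $q(h)\le m^{-1/d}\xi=(3K/n_v)\sqrt{T_v/h}$, and integration proves the claim.

\smallskip
\emph{Step 2: the capacity.} Call an active state $v\in\cX_j$ \emph{light} if $j\ge2$ and $\mu_j(\{v\})<h/(2K)$. Select each light state independently with probability $q(h)$. Select all other active states, and no inactive ones. Let $R_h$ be the set of points all of whose states are selected. With $\mathrm{pr}_1$ the projection onto $\cX_1$, set
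\[
\gamma^h(N):=\E\min\big\{h,\ \Lambda(h)\,\mu_1(\mathrm{pr}_1(N\cap R_h))\big\},\qquad
\gamma(N):=\int_0^\infty\gamma^h(N)\,\frac{dh}h.
\]
The integral is finite, since $\gamma^h\le h$ and no state is active for $h>d$. By (F2), $\gamma$ is a submodular capacity.

\smallskip
\emph{Step 3: the marginals.} Let $A\subseteq\cX_1$ and $c:=\mu_1(A)$. No state of $A$ is active when $h>mc$. By \eqref{eq:rates} and the inequality $1+\log m\le2\sqrt m\le2K$,
\[
\gamma_1(A)\le\int_0^{mc}\big(\min(h,c)+(\Lambda(h)-1)c\big)\frac{dh}h\le(1+\log m+2K)c\le4Kc.
\]
For $B\subseteq\cX_j$ with $j\ge2$, the ratio $\gamma^h_j(B)/h$ is at most the probability that some state of $B$ is selected. All active states of $B$ are light when $h>2K\mu_j(B)$. Therefore
\[
\gamma_j(B)\le2K\mu_j(B)+\sum_{v\in B}\int_0^{T_v}q(h)\,dh\le8K\mu_j(B).
\]

\smallskip
\emph{Step 4: domination.} Fix $w\in\cW$, a set $N$, and $0<h\le w(N)/2$. By (F4), the points containing an inactive state have $w$-mass less than $h$. So there is a measure $w'\le w$ of mass $h$, carried by points of $N$ whose states are all active. Put
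\[
Y:=\sum_{x:\,w'(x)>0}w'(x)\,\frac{\one_{R_h}(x)}{\p(x\in R_h)}.
\]
Then $\E Y=h$. Each denominator is at least $1/\Lambda(h)$, so
\[
Y\le\Lambda(h)\,w(N\cap R_h)\le\Lambda(h)\,\mu_1(\mathrm{pr}_1(N\cap R_h)).
\]
Let $k(x,y)\le d-1$ be the number of light states shared by $x$ and $y$. By convexity, $q(h)^{-k}\le1+k\Lambda(h)/(d-1)$ for $0\le k\le d-1$. The slab of a light state has $w$-mass less than $h/(2K)$, so $\sum_yw'(y)k(x,y)\le(d-1)h/(2K)$. Thus
\[
\E Y^2=\sum_{x,y}w'(x)w'(y)\,q(h)^{-k(x,y)}\le h^2+\frac{\Lambda(h)}{2K}\,h^2\le2h^2.
\]
Since $\min(h,Y)\ge Y-Y^2/(4h)$, we get $\gamma^h(N)\ge h/2$. Integrating over $h\le w(N)/2$ yields $\gamma(N)\ge w(N)/4$. Lemma~\ref{lem:dual}(3), applied to $4\gamma$, completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:ES} with $r=n$ and Theorem~\ref{thm:general} place the worst value of $K^+_\coh$, over all submodular marginals on $n$ states each, between $n^{1-1/d}/e$ and $32(dn)^{1-1/d}$. For fixed $d$, additive uniform marginals are therefore the worst case up to a constant.
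\end{remark}

\section{Bounds without Coherence}\label{sec:free}

\subsection{Upper Bounds}
Define
\begin{equation}\label{eq:cd}
c_d:=\inf_{b>1}\frac{(b+d-1)\log b}{b-1}.
\end{equation}
The inequality $\log b\ge2(b-1)/(b+1)$ and the limit $b\downarrow1$ show that $c_2=2$. For $d\ge3$, the function in \eqref{eq:cd} decreases near $1$ and tends to infinity. It has a minimizer $b>1$, at which
\begin{equation}\label{eq:foc}
\frac{b\log b}{b-1}=1+\frac{b-1}d,\qquad c_d=\frac{(b+d-1)^2}{db}.
\end{equation}
This is the harmonic mean constant of \citet{VW}, who show that $c_d\sim\log d$.

The next proof uses the dual bound of \citet{EP} and the extremal couplings of \citet{WW}, as does the work of Vovk and Wang. The additional point is that their constant governs every loss and all submodular marginals. For two uniform marginals, the inequality $K^+\le2$ also follows from the classical analysis of greedy matching.

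\begin{theorem}\label{thm:free}
For all normalized submodular marginals, $K^+\le c_d$. For ES marginals with $r\ge dc_d$ tail scenarios,
\[
K^+\ge c_d\,\frac{1+\log(r/(dc_d))}{2+\log r}.
\]
In particular, the constant $c_d$ is optimal for every $d\ge2$.
\end{theorem}

\begin{proof}
Fix $L\ge0$ and $b>1$, and take $\varphi_i$ from Lemma~\ref{lem:dual}. Let $s>0$. If $L(x)\ge(b+d-1)s$, then $\sum_i(\varphi_i(x_i)/s-1)_+\ge b-1$, and hence
\[
\sum_i\int_1^b\one\{\varphi_i(x_i)\ge su\}\,du\ge b-1.
\]
Integrating against an arbitrary $w\in\cW$, we find that
\[
\pi'\big(L\ge(b+d-1)s\big)\le\frac1{b-1}\sum_i\int_1^b\mu_i(\varphi_i\ge su)\,du.
\]
Integration over $s>0$ gives
\[
\frac{\pi'(L)}{b+d-1}\le\frac{\log b}{b-1}\sum_i\mu_i(\varphi_i)\le\frac{\log b}{b-1}\,U(L),
\]
which proves the first assertion.

For the second, let $b$ be as in \eqref{eq:foc} if $d\ge3$, and let $b=1$ if $d=2$. In both cases $c_d=(b+d-1)^2/(db)$. Also $b\ge d-1$, by \eqref{eq:foc} and $\log b\ge2(b-1)/(b+1)$. We construct, in two parts, a measure on $\{u\in(0,\infty)^d:\sum_i1/u_i\ge b+d-1\}$ whose marginals are Lebesgue measure on $(0,(b+d-1)/b]$.

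The first part is needed only for $d\ge3$. \citet{WW} prove that if a law on $[1,b]$ has a decreasing density and mean at least $1+(b-1)/d$, then $d$ copies of it can be coupled to have a constant sum. By \eqref{eq:foc}, this applies to the reciprocal of a uniform variable on $[1/b,1]$, and the constant is $b+d-1$. We give the corresponding coupling of uniform variables the mass $1-1/b$.

For the second part, take for each $i$ the image of Lebesgue measure on $[0,1/b)$ under the map given by $u_i=1/b-s$ and $u_j=1+(d-1)s$ for $j\ne i$. Along this curve, $\sum_j1/u_j$ is convex in $s$. At $s=0$ it has value $b+d-1$ and derivative $b^2-(d-1)^2\ge0$. The sum of the two parts thus has the required support and marginals.

By scaling, for every $t>0$ there is a measure on $\{\sum_i1/u_i\ge t\}$ with Lebesgue marginals on $(0,dc_d/t]$. Put $t_0:=dc_d/r$ and
\[
L(x):=\sum_i\varphi(x_i),\qquad\varphi(j):=\frac1{\max(j-1,1)}.
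\]
Note that $\varphi(\lceil u\rceil)\ge\min(1/u,1)$. For $t_0\le t\le1$, round the coordinates of the scaled measure up and divide its mass by $r$. The result is carried by $\{L\ge t\}$, has mass $t_0/t\le1$, and gives each slab at most $1/r$. Lemma~\ref{lem:dual}(1) shows that $\pi'(L\ge t)\ge t_0/t$. Hence
\[
\pi'(L)\ge t_0\Big(1+\log\frac1{t_0}\Big),\qquad\text{while}\qquad
U(L)\le\frac dr\sum_{j=1}^r\varphi(j)\le\frac dr(2+\log r).\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

\begin{proposition}\label{prop:freelower}
For $d=2$ and ES marginals with $r$ tail scenarios, $K^-=r$.
\end{proposition}

\begin{proof}
By the integrality of network flows, the extreme points of $\cW$ are the uniform laws on matchings $M$ of size $r$. Given $L\ge0$, let $t_0:=\min_M\max_{x\in M}L(x)$. Then $V(L)\le t_0$. For $t\le t_0$, every $M$ meets $\{L\ge t\}$, so $\tilde\pi(L\ge t)\ge1/r$. Thus $\tilde\pi(L)\ge V(L)/r$.

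Now take $L(x,y)=(x+y-r)_+$. Each marginal of an element of $\cW$ has mean at least $(r+1)/2$, so $V(L)\ge1$. The set $\{L=0\}$ contains the matching $\{x+y=r\}$ of size $r-1$. The set $\{L\le1\}$ contains the matching $\{x+y=r+1\}$ of size $r$. By \eqref{eq:match}, $\tilde\pi(L)\le1/r$.
\end{proof}

\section{Numerical Examples}\label{sec:examples}

For $d=n=r=2$, the envelope $\pi'$ gives the value $1/2$ to a point, a row and a column, and the value $1$ to every set containing a matching of size two. A row and a column then violate submodularity. The capacity $\Gamma_2$ raises rows and columns to $3/4$ and changes nothing else. It is an upper bound with factor $3/2$, and its conjugate is a lower bound with factor $2$.

For a larger example, take two risk factors with $1000$ equally likely scenarios each and $\alpha=0.9$, so that $r=100$. The bound $\pi^*$ is $50$ times the MES for some loss. The coherent bound $\Gamma_{100}$ never exceeds $11.3$ times the MES of a nonnegative loss, and every coherent Choquet upper bound exceeds $7$ times the MES for some such loss. The envelope $\pi'$ stays within a factor $2$. For lower bounds, coherence raises the best factor from $100$ to $2^{99}$.

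\section{Conclusion}\label{sec:conclusion}

For submodular marginals, one capacity bounds the worst-case expectation of every nonnegative loss within the sharp factor $c_d$, whatever the size of the spaces. For fixed $d$ and $n$ states per risk factor, coherence raises the worst-case factor to order $n^{1-1/d}$. Lower bounds are affected far more: with two ES marginals, coherence raises the factor from $r$ to exactly $2^{r-1}$.

We have not determined the leading constant in Theorem~\ref{thm:ES}, even for $d=2$. We have also not determined $K^-_\coh$ for $d\ge3$, where $\cW$ is no longer described by a network flow.

\end{document}
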